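# A short proof of asymptotic normality for density estimates of symmetric distributions observed with admixture

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maiboroda & Sugakova (2009) established asymptotic normality of kernel estimates for the symmetric component of a two-component mixture whose other component is known. Their setting has twice continuously differentiable densities with bounded first derivatives, a compactly supported second order kernel that is regular on its support, a bandwidth of order $n^{-1/5}$, and $\sqrt n$-consistent estimates of the location and the mixing probability. We give an elementary proof under the same assumptions, correcting a constant and two degenerate cases in the printed statements. The Vapnik-Chervonenkis inequality is replaced by a variance bound at a single nonrandom point, and no empirical process result is used. Kernels with jumps at the ends of the support are covered.

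**Key words:** admixture, asymptotic normality, estimated location, Fubini's theorem, kernel density estimate, symmetric distribution

## 1. Introduction

A sample meant to represent one population often contains foreign observations whose distribution is known from other sources. Bordes et al. (2006) model such data by i.i.d. real random variables $\xi_1,\dots,\xi_n$ with the pdf

$$\psi(x)=pf(x-a)+(1-p)f_0(x). \tag{1}$$

Only the admixture pdf $f_0$ is given. The even pdf $f$, the location $a\in\mathbb R$ and the mixing probability $p\in(0,1)$ have to be estimated.

Take estimates $\hat a_n,\hat p_n$ of $a,p$ and the kernel estimate

$$\hat\psi_n(x)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{x-\xi_j}{h}\Big).$$

Solving (1) for $f$ leads to the estimate of Bordes et al. (2006),

$$\hat f_n^0(x)=\frac{\hat\psi_n(x+\hat a_n)-(1-\hat p_n)f_0(x+\hat a_n)}{\hat p_n}. \tag{2}$$

Maiboroda & Sugakova (2009), cited below as MS, also study its symmetrized and adaptively weighted versions

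$$\hat f_n^s(x)=\frac{\hat f_n^0(x)+\hat f_n^0(-x)}2,\qquad
\hat f_n^a(x)=\frac{\hat\psi_n(\hat a_n-x)\hat f_n^0(x)+\hat\psi_n(\hat a_n+x)\hat f_n^0(-x)}{\hat\psi_n(\hat a_n-x)+\hat\psi_n(\hat a_n+x)}. \tag{3}$$

(An estimate is set to zero when its denominator vanishes.) The main theorem of MS gives the joint normal limit of $\hat f_n^0$ at finitely many points, and the limits for (3) follow from it. Asymptotic normality in this model is also the subject of Sugakova (2010) and Maiboroda & Sugakova (2012). The proofs in these two articles were not available to us, so our comparisons refer to MS.

At nonrandom points, asymptotic normality of $\hat\psi_n$ goes back to Parzen (1962). The difficulty in (2) is that the point $x+\hat a_n$ depends on the sample in an unspecified way. MS deal with this by bounding $\hat\psi_n'$ uniformly on the line. They write its random part as a Stieltjes integral against the empirical process, integrate by parts, and apply the Vapnik-Chervonenkis inequality. This is the method of Nadaraya (1965) and Schuster (1969). Kolmogorov's theorem could be used in the last step instead, but the proof would still rest on a uniform bound for the empirical cdf.

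No uniform bound is needed. The increment of $\hat\psi_n$ is at most the *integral* of $|\hat\psi_n'|$ over a short nonrandom interval. Unlike a supremum, an integral commutes with expectation, so the mean and variance of $\hat\psi_n'$ at one point suffice. This settles the matter for continuous kernels. The same inequality also handles jumps at the ends of the support, as in the uniform kernel. Such jumps are permitted by the wording of the assumptions of MS, but not by the mean value step in their proof.

The ingredients are classical. Bounding an increment by the integral of the derivative is the simplest Sobolev inequality and a standard device for smooth random processes. Moment bounds for $\hat\psi_n'$ go back to Bhattacharya (1967), and cutting off a jump with a Lipschitz function is routine. Our contribution is only the observation that they suffice here.

Section 2 states the results, section 3 sums up what the argument needs, and the Appendix contains the complete proofs.

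## 2. Asymptotic normality of estimates

The assumptions are those of MS.

**Assumption A.** *The pdf $K$ vanishes outside a finite interval $[\alpha,\beta]$, has a derivative of bounded variation on this interval, and satisfies $\int zK(z)dz=0$.*

Put $D=\int z^2K(z)dz$ and $d^2=\int K^2(z)dz$.

**Assumption B.** *Both $f$ and $f_0$ belong to $C^2(\mathbb R)$ and have finite second moments. The functions $f_0'$, $f'$, $f''$ are bounded.*

**Assumption C.** *$\hat a_n-a=O_p(n^{-1/2})$ and $\hat p_n-p=O_p(n^{-1/2})$.*

**Assumption D.** *The bandwidth is $h=Hn^{-1/5}$ with a constant $H\in(0,\infty)$.*

Normal laws with zero variance are allowed throughout.

**Theorem 1.** *Let (A)-(D) hold and let $x_1,\dots,x_m$ be distinct real numbers. Then*

$$n^{2/5}\big(\hat f_n^0(x_i)-f(x_i)\big)_{i=1}^m\Rightarrow(\zeta_1,\dots,\zeta_m),$$

*where the $\zeta_i\sim N(b_0(x_i),\sigma_0^2(x_i))$ are independent and*

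$$b_0(x)=\frac{DH^2}{2p}\psi''(a+x),\qquad \sigma_0^2(x)=\frac{d^2}{Hp^2}\psi(a+x).$$

In the next two statements $\psi_\pm=\psi(a\pm x)$ and $\psi''_\pm=\psi''(a\pm x)$.

**Corollary 1.** *If (A)-(D) hold and $x\ne0$, then*

$$n^{2/5}\big(\hat f_n^s(x)-f(x)\big)\Rightarrow N\left(\frac{DH^2(\psi''_++\psi''_-)}{4p},\ \frac{d^2(\psi_++\psi_-)}{4Hp^2}\right).$$

*For $x=0$ the limit is $N(b_0(0),\sigma_0^2(0))$.*

**Theorem 2.** *If (A)-(D) hold, $f(x)>0$ and $x\neq0$, then*

$$n^{2/5}\big(\hat f_n^a(x)-f(x)\big)\Rightarrow N\left(\frac{DH^2(\psi_-\psi''_++\psi_+\psi''_-)}{2p(\psi_++\psi_-)},\ \frac{d^2\psi_+\psi_-}{Hp^2(\psi_++\psi_-)}\right).$$

*For $x=0$ and $f(0)>0$ the limit is $N(b_0(0),\sigma_0^2(0))$.*

These statements differ from the printed ones in three places, and each change is necessary.

1. MS print $D^2$ in the biases, but with their definition of $D$ the factor is $D$. Indeed, replacing $K(z)$ by $K(z/c)/c$ and $H$ by $H/c$ changes neither the estimates nor $DH^2$, while it multiplies $D^2H^2$ by $c^2$.
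2. Distinctness of the $x_i$ is implicit in MS. A repeated point just repeats a coordinate of the limit.
3. At $x=0$ the estimates (3) average $\hat f_n^0(0)$ with itself. The formulas for $x\ne0$ would give only half of the true variance there.

## 3. Conclusion

The effect of the estimated location is controlled by one variance bound, Fubini's theorem and Markov's inequality. What remains is the central limit theorem for bounded summands.

The proofs use only the following parts of (A)-(D):

- $K$ is a pdf with zero mean, Lipschitz on $[\alpha,\beta]$ and zero elsewhere;
- $f,f_0\in C^2(\mathbb R)$ have bounded first derivatives;
- $\hat a_n-a$ and $\hat p_n-p$ are $o_p(n^{-2/5})$;
- $h$ is nonrandom and $n^{1/5}h\to H\in(0,\infty)$.

So the results of section 2 hold under these weaker conditions as well.

## Appendix

Assumptions (A)-(D) are in force, $C$ denotes constants not depending on $n$, and $\|\cdot\|_q$ is the norm of $L_q(\mathbb R)$. By (A), $K'$ is bounded on $[\alpha,\beta]$, so $K$ is Lipschitz there. By (B), $\psi'$ is bounded. Hence $\psi$, being Lipschitz and integrable, is bounded too.

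For a bounded measurable function $L$ with compact support put

$$S_L(z)=\frac1{nh}\sum_{j=1}^nL\Big(\frac{z-\xi_j}h\Big),$$

so that $\hat\psi_n=S_K$. Independence and a change of variable give, for all $z$,

$$\mathsf E S_L(z)=\int L(u)\psi(z-hu)du,\qquad \operatorname{Var}S_L(z)\le\frac{\|\psi\|_\infty\|L\|_2^2}{nh}. \tag{4}$$

**Lemma 1.** *For any $y\in\mathbb R$ and any random variables $\tau_n=o_p(n^{-2/5})$, possibly depending on the sample,*

$$\hat\psi_n(y+\tau_n)-\hat\psi_n(y)=o_p(n^{-2/5}).$$

*Proof.* Choose positive numbers $\delta=\delta_n=o(n^{-2/5})$ with $\mathsf P\{|\tau_n|\le\delta\}\to1$. (If $\tau_n=O_p(n^{-1/2})$, then $\delta=n^{-9/20}$ will do.) Let $L$ be Lipschitz on $\mathbb R$ with compact support. Then $S_L$ is Lipschitz with $S_L'=h^{-1}S_{L'}$ a.e., so

$$|S_L(y+t)-S_L(y)|\le W_L:=\int_{y-\delta}^{y+\delta}\big|h^{-1}S_{L'}(z)\big|\,dz\qquad\text{for all }|t|\le\delta. \tag{5}$$

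By (4) and integration by parts, $h^{-1}S_{L'}(z)$ has mean $\int L(u)\psi'(z-hu)du$ and variance at most $\|\psi\|_\infty\|L'\|_2^2/(nh^3)$. Since $\mathsf E|X|\le|\mathsf EX|+\sqrt{\operatorname{Var}X}$, Fubini's theorem yields

$$\mathsf EW_L\le C\delta\left(\|L\|_1+\frac{\|L'\|_2}{\sqrt{nh^3}}\right), \tag{6}$$

with $C$ depending only on $\psi$. Note that $nh^3\sim H^3n^{2/5}$.

If $K$ is continuous on $\mathbb R$, take $L=K$. Then $\mathsf EW_K=O(\delta)=o(n^{-2/5})$, and (5) with Markov's inequality proves the lemma.

If $K$ jumps at $\alpha$ or $\beta$, cut off the jumps by setting

$$T(u)=\max\{0,\,1-\delta^{-1}\operatorname{dist}(u,\{\alpha,\beta\})\},\qquad L=K\cdot(1-T).$$

Both functions are Lipschitz on $\mathbb R$ with compact support. We have $\|T\|_1\le2\delta$, $\|T'\|_2\le2\delta^{-1/2}$ and $\|L\|_1\le1$. Also $|L'|\le|K'|+C|T'|$ a.e., so $\|L'\|_2=O(\delta^{-1/2})$. From $0\le K-L\le CT$ we get $0\le\hat\psi_n-S_L\le CS_T$. By (5), for all $|t|\le\delta$,

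$$|\hat\psi_n(y+t)-\hat\psi_n(y)|\le W_L+C\big(S_T(y)+W_T\big).$$

By (4) and (6), the right side has mean $O\big(\delta+\sqrt{\delta/(nh^3)}\big)=o(n^{-2/5})$, and Markov's inequality applies again. □

The next lemma is the classical result for nonrandom points (cf. Parzen, 1962), which MS quote. For completeness we derive it from the following case of Lindeberg's theorem. If $X_{n1},\dots,X_{nn}$ are i.i.d. for each $n$, $|X_{nj}|\le c_n$ for constants $c_n\to0$, and $n\operatorname{Var}X_{n1}\to\sigma^2\in[0,\infty)$, then $\sum_j(X_{nj}-\mathsf EX_{nj})\Rightarrow N(0,\sigma^2)$.

**Lemma 2.** *For distinct $y_1,\dots,y_m$, the vector $n^{2/5}(\hat\psi_n(y_i)-\psi(y_i))_{i=1}^m$ converges weakly to a vector with independent $N\big(DH^2\psi''(y_i)/2,\ d^2\psi(y_i)/H\big)$ coordinates.*

*Proof.* The pdf $K$ has compact support and zero mean, so (4) and Taylor's formula give

$$\mathsf E\hat\psi_n(y_i)-\psi(y_i)=\tfrac12Dh^2\psi''(y_i)+o(h^2).$$

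Fix $\lambda\in\mathbb R^m$ and put $X_{nj}=(nh)^{-1/2}\sum_i\lambda_iK((y_i-\xi_j)/h)$. Then $|X_{nj}|\le C(nh)^{-1/2}$ and $n(\mathsf EX_{n1})^2=O(h)$. For small $h$ at most one term of the sum over $i$ is nonzero, whence

$$n\mathsf EX_{n1}^2=\sum_i\lambda_i^2\int K^2(u)\psi(y_i-hu)du\to\sigma^2:=d^2\sum_i\lambda_i^2\psi(y_i).$$

Thus $\sqrt{nh}\sum_i\lambda_i(\hat\psi_n(y_i)-\mathsf E\hat\psi_n(y_i))\Rightarrow N(0,\sigma^2)$. Since $n^{2/5}h^2\to H^2$ and $n^{2/5}/\sqrt{nh}\to H^{-1/2}$, the Cramér-Wold device finishes the proof. □

*Proof of theorem 1.* Put $y=x+a$ and $\tau_n=\hat a_n-a$. By (1) and (2),

$$\begin{aligned}\hat p_n\big(\hat f_n^0(x)-f(x)\big)={}&\big[\hat\psi_n(y)-\psi(y)\big]+\big[\hat\psi_n(y+\tau_n)-\hat\psi_n(y)\big]\\&+(p-\hat p_n)\big[f(x)-f_0(y)\big]+(1-\hat p_n)\big[f_0(y)-f_0(y+\tau_n)\big]\end{aligned}$$

on the event $\{\hat p_n\ne0\}$, whose probability tends to one. The second term is $o_p(n^{-2/5})$ by lemma 1. So are the last two, by (C) and the boundedness of $f_0'$. Take $x=x_1,\dots,x_m$ and apply lemma 2 to the first term. As $\hat p_n\to p>0$ in probability, Slutsky's lemma gives the result. □

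*Proof of corollary 1 and theorem 2.* For $\hat f_n^s$ put $w_n=w=1/2$. For $\hat f_n^a$ put

$$w_n=\frac{\hat\psi_n(\hat a_n-x)}{\hat\psi_n(\hat a_n-x)+\hat\psi_n(\hat a_n+x)},\qquad w=\frac{\psi_-}{\psi_-+\psi_+}.$$

In the latter case lemmas 1 and 2 give $\hat\psi_n(\hat a_n\pm x)\to\psi_\pm\ge pf(x)>0$ in probability, so $w_n\to w$ in probability. Since $f$ is even, with probability tending to one the error of either estimate equals

$$w_n\big(\hat f_n^0(x)-f(x)\big)+(1-w_n)\big(\hat f_n^0(-x)-f(-x)\big).$$

For $x=0$ this is $\hat f_n^0(0)-f(0)$, and theorem 1 applies directly. For $x\neq0$, use theorem 1 at the points $x,-x$ and Slutsky's lemma. The error multiplied by $n^{2/5}$ then converges weakly to

$$N\big(wb_0(x)+(1-w)b_0(-x),\ w^2\sigma_0^2(x)+(1-w)^2\sigma_0^2(-x)\big).$$

Substituting the two values of $w$ gives the stated limits. □
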